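# Optimal distributed prediction-correction for time-varying diagonally dominant optimization over a randomly shifted integer lattice

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study distributed time-varying convex optimization in which some or all variables lie on a unit lattice, so that the optimal trajectory jumps. We assume that the Hessian is uniformly strictly diagonally dominant, with off-diagonal entries of either sign, and that the lattice has a uniformly random offset. We prove that the exact lattice minimizer then obeys, in expectation, the same coordinatewise sensitivity bound as the continuous minimizer. For costs that are smooth of order $q$ in time, this yields a prediction-correction method with mean error $O(h^q)$ per coordinate on every graph, where $h$ is the sampling period. When message size is unrestricted and the Hessian does not depend on time, we determine the minimax error exactly; it is the same as for continuous variables. For all-integer quadratic costs with fixed sparsity and dominance constants, the exact minimizer is found in polynomial time with high probability, although the worst case is NP-hard. Counterexamples show that neither of the two assumptions can be dropped.

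**Keywords:** time-varying optimization; integer variables; prediction-correction strategy; diagonal dominance; closest vector problem

**Mathematics Subject Classification:** 90C11, 90C31, 68W15

## 1. Introduction

In time-varying distributed optimization, the nodes of a network follow the minimizer of a changing cost while exchanging only a few messages per sample. Such problems arise in power systems, transportation and robotics [1]. Many decisions in these applications are counts of vehicles, channels or units of a resource.

For continuous variables, prediction-correction methods are well understood. Taylor prediction gives error $O(h^2)$ with a gradient correction and $O(h^4)$ with a Newton correction [2]. Decentralized versions [3] use the truncated series of the Network Newton method [4]. Sun, Zhu and Xu [5] use the cheaper backward Euler prediction $2x_k-x_{k-1}$ in this setting. In the centralized setting, order $h^q$ is obtained by extrapolating costs [6] or iterates [7]. These results rely on a solution that depends regularly on the data, and [5] leaves integer variables as an open direction.

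Integer variables cause three difficulties. The minimizer is discontinuous in time. An arbitrarily small change at one node can alter optimal decisions arbitrarily far away. Each sampled problem can also be NP-hard. Existing work includes regret bounds for rounded online decisions [8] and distributed methods for static mixed-integer problems [9], but we know of no high-order tracking guarantee for the exact integer minimizer.

Exponential decay of sensitivity with graph distance is known for continuous programs [10]. The closest discrete result is due to Gamarnik, Goldberg and Weber [11], whose theorems for uniform and Gaussian costs require interactions that are weak compared with the node terms. Diagonally dominant integer quadratic programs are polynomially solvable when all off-diagonal entries are nonpositive [12].

We show that a random offset of the lattice restores the continuous behavior under strict diagonal dominance, with no sign condition and no weak-coupling condition. The contributions are as follows.

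1) For nonlinear diagonally dominant costs, the mixed-integer minimizer satisfies the continuous sensitivity bound in expectation over the offset (Theorem 1).

2) With $K$ rounds of unrestricted messages per sample and a time-independent Hessian, the minimax mean tracking error per coordinate, over all graphs, is exactly
$$\frac{\sigma h^q}{m}\,\frac{\rho^{K+1}}{(1-\rho^K)^q},$$
whichever variables are integer (Theorems 2 and 3). Here $m$ and $\rho<1$ measure dominance, and $\sigma$ measures temporal smoothness. For smoothly varying Hessians and bounded data, the formula holds up to a factor $1+o(1)$ as $h\to0$.

3) For all-integer quadratic costs with fixed $\rho$ and bounded row sparsity, the exact minimizer is computed and certified in polynomial time with high probability (Theorem 4).

4) If the offsets are all equal, or if dominance is weakened to strong convexity, no algorithm has an error tending to zero uniformly in the network size (Proposition 2).

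Several tools are borrowed. Cost extrapolation comes from [6]. Inequality (S.1) is a strongly convex form of the parallelogram inequality of Tamura and Tsurumi [13]. The recursion of Section 3.3 is an interval form of the cavity expansion of [11], which follows Weitz [14]. Its analysis uses a shift invariance known as statistical tilt symmetry [15, 16]. The main new ingredient is Step 4 in the proof of Theorem 1, which needs neither this symmetry nor monotonicity of the minimizer.

Section 2 states the problem and Section 3 gives the algorithm. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes. The proofs are in the Supplementary.

## 2. Preliminaries

Let $\mathcal G=(V,E)$ be a connected undirected graph with $n$ nodes. Node $i$ owns $x^i\in\mathbb R^p$, and the stacked vector has coordinates $x_1,\dots,x_N$, where $N=np$. The cost is
$$F(x;t)=\sum_{i\in V}f^i(x^i;t)+\sum_{(i,i')\in E}g^{i,i'}(x^i,x^{i'};t).\tag{2.1}$$
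Its terms are called local functions and are $C^2$ in $x$.

Let $I\subseteq\{1,\dots,N\}$ be the set of integer coordinates, and let $\mathbb T=\mathbb R/\mathbb Z$. For an offset $\theta\in\mathbb T^I$, we wish to track
$$x^*(t)\in\arg\min_{x\in X_\theta}F(x;t),\qquad X_\theta=\{x\in\mathbb R^N: x_j\in\theta_j+\mathbb Z\text{ for }j\in I\}.\tag{2.2}$$
A translation turns (2.2) into an ordinary mixed-integer program. The case $I=\emptyset$ is the problem of [3, 5].

At time $t_k=kh$, each node observes the local functions that involve its variables. Then $K\ge1$ rounds of communication between neighbors take place, after which each node outputs its coordinates $x_{k,j}$. Message size and local computation are not restricted in this model.

For example, the resource allocation problem of [3, 5] has the cost
$$\sum_{i\in V}f^i(x^i;t)+\beta^{-2}\sum_{(i,i')\in E}\|x^i-x^{i'}-b^{i,i'}(t)\|^2.\tag{2.3}$$
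By a *quadratic problem* we mean
$$F(x;t)=\tfrac12x^THx-b(t)^Tx,\tag{2.4}$$
where $H$ is constant and $b_j(t)$ is observed only by the owner of coordinate $j$. When all coordinates are integer, this is a closest vector problem with Gram matrix $H$.

**Notation:** We write $\phi_k=\phi(\cdot\,;t_k)$ and $\Delta\phi_k=\phi_k-\phi_{k-1}$. Absolute values and inequalities of vectors are coordinatewise. The $j$th unit vector is $\mathbf 1_j$, and $\theta_{-j}$ is $\theta$ without its $j$th entry. For a symmetric matrix $H$, the comparison matrix $\langle H\rangle$ has diagonal entries $H_{jj}$ and off-diagonal entries $-|H_{jl}|$. A $C^2$ function has *margin* $\mu>0$ if its Hessian satisfies $H_{jj}-\sum_{l\ne j}|H_{jl}|\ge\mu$ for every $j$ at every point. Such a function is $\mu$-strongly convex.

## 3. Algorithm

### 3.1. The prediction step

Fix a node, and let $d_j$ be its graph distance from the owner of coordinate $j$. The newest information that it can have from distance $d$ is
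$$J(d)=\max\{0,\lceil d/K\rceil-1\}$$
samples old. Since the minimizer jumps, we extrapolate the costs. If the newest available sample of a local function $\phi$ has age $a\ge1$, put
$$\hat\phi_k=\sum_{r=0}^{q-1}\binom{a+r-1}{r}\Delta^r\phi_{k-a}.\tag{3.1}$$
If $a=0$, put $\hat\phi_k=\phi_k$. This is polynomial extrapolation from $q$ samples. For $q=2$ and $a=1$ it is the backward Euler rule $2\phi_{k-1}-\phi_{k-2}$.

Choose a radius $R$ and let $B=\{j:d_j\le R\}$. Let $\hat F$ be obtained from $F_k$ by replacing each local function that involves $x_B$ with its prediction.

### 3.2. The correction step

The node sets the coordinates outside $B$ to zero and solves
$$\min\{\hat F(x_B,0):\ x_j\in\theta_j+\mathbb Z\text{ for }j\in B\cap I\}.\tag{3.2}$$
Local functions that do not involve $x_B$ contribute only a constant.

**Algorithm 1: Lattice prediction-correction at node $i$.** The parameters are $q$, $K$ and $R$. For $k=0,1,2,\dots$:

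1. Observe the local functions at $t_k$. Store them in a record, together with $k$ and the node's offsets.
2. In each of the $K$ rounds, forward every new record that has traveled fewer than $R$ hops.
3. If $k<J(R)+q-1$, output any feasible value. Otherwise predict by (3.1), solve (3.2), and output the node's own coordinates.

The correction has the following threshold structure.

**Lemma 1.** *Let $\Phi$ have margin $\mu$.*

*(i) Fix $o\in I$ and $\theta_{-o}$. For real $s$, let*
$$V(s)=\min\{\Phi(x):x_o=s,\ x_j\in\theta_j+\mathbb Z\text{ for }j\in I\setminus\{o\}\},\qquad \Gamma(s)=V(s+1)-V(s).$$
*Then $\Gamma(s')-\Gamma(s)\ge\mu(s'-s)$ for $s'>s$, and $\Gamma$ has a unique zero $u=u_o(\theta_{-o})$. The values of $x_o$ among the minimizers over $X_\theta$ are exactly the points of $(\theta_o+\mathbb Z)\cap[u,u+1]$.*

*(ii) If also $\sum_{l\ne j}|\partial_{jl}\Phi|\le\ell$ everywhere for every $j$, then every minimizer over every $X_\theta$ satisfies $\|x\|_\infty\le(\|\nabla\Phi(0)\|_\infty+\mu+\ell)/\mu$.*

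*Proof.* See Supplementary A. □

### 3.3. Calculation for quadratic costs

Suppose that all coordinates are integer. For an index set $\Lambda$, consider the cost $\frac12x^TH_\Lambda x-b^Tx$, where $H_\Lambda$ is the principal submatrix. We define intervals $Y_L(\Lambda,o,b)$ that will enclose the optimal $x_o$.

Let $\kappa\ge1$ be the constant of Assumption 1 below. Start with
$$Y_0(\Lambda,o,b)=(H_\Lambda^{-1}b)_o+[-\kappa,\kappa].$$
Put $\Lambda'=\Lambda\setminus\{o\}$. For $l\in\Lambda'$, define $b^l(s,\tau)\in\mathbb R^{\Lambda'}$ by
$$b^l_j(s,\tau)=b_j-H_{jo}\big(s+1_{\{j<l\}}+\tau1_{\{j=l\}}\big).$$
For $L\ge1$, compute in interval arithmetic
$$[\Gamma^-(s),\Gamma^+(s)]=H_{oo}\big(s+\tfrac12\big)-b_o+\sum_{l\in\Lambda'}H_{ol}\int_0^1Y_{L-1}\big(\Lambda',l,b^l(s,\tau)\big)\,d\tau.\tag{3.3}$$
With $Z=(\theta_o+\mathbb Z)\cap Y_0(\Lambda,o,b)$, set
$$Y_L(\Lambda,o,b)=\min Z+\big[\#\{s\in Z:\Gamma^+(s)<0\},\ \#\{s\in Z:\Gamma^-(s)\le0\}\big].\tag{3.4}$$
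The depth $L$ plays the role of the truncation level in the Network Newton series.

## 4. Convergence analysis

**Assumption 1.** *There are $m,\ell>0$ such that $H=\nabla_{xx}F(x;t)$ satisfies, for all $x$, $t$ and $j$,*
$$H_{jj}-\sum_{l\ne j}|H_{jl}|\ge m,\qquad \sum_{l\ne j}|H_{jl}|\le\ell.\tag{4.1}$$
*We write $\rho=\ell/(m+\ell)$ and $\kappa=1/(1-\rho)=1+\ell/m$.*

**Assumption 2.** *There are an integer $q\ge1$ and constants $\sigma>0$, $\sigma'\ge0$ such that, for all $j$ and $k\ge q$,*
$$\sum_\phi\sup_x|\Delta^q\partial_j\phi_k|\le\sigma h^q,\qquad \sum_\phi\sum_l\sup_x|\Delta^q\partial_{jl}\phi_k|\le\sigma'h^q,$$
*where $\phi$ runs over the local functions.*

**Assumption 3.** *The offset $\theta$ is drawn once, uniformly from $\mathbb T^I$. The costs do not depend on it.*

A block form of diagonal dominance underlies the matrix splitting of [3]. In (4.1), the ratio $\ell/m$ may be arbitrarily large. Assumption 2 follows from corresponding uniform bounds on the $q$th time derivatives, and one can take $\sigma'=0$ when the local Hessians do not depend on time. Assumption 3 is the usual model in lattice quantization, where the target is uniform modulo the lattice [17].

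Put $c(a)=\binom{a+q-1}{q}$ and $e(d)=\sigma h^qc(J(d))$.

**Proposition 1.** *Under Assumption 2, for $k\ge J(R)+q-1$ and every $j$, we have everywhere*
$$|\partial_j\hat F-\partial_jF_k|\le e(d_j),\qquad \sum_l|\partial_{jl}\hat F-\partial_{jl}F_k|\le\sigma'h^qc(J(R)).$$

*Proof.* See Supplementary B. □

The next theorem converts errors in the cost into errors in the exact lattice minimizer.

**Theorem 1.** *Let $\Phi_0$ and $\Phi_1$ have margin $\mu>0$, and let $\theta$ be uniform on $\mathbb T^I$. Let $\varepsilon,v\in\mathbb R^N$ be nonnegative, and suppose that:*

- *$|\nabla\Phi_1-\nabla\Phi_0|\le\varepsilon$ on an open convex set $U$ that contains the minimizers, over every $X_\theta$, of every convex combination of $\Phi_0$ and $\Phi_1$;*
- *$\langle\nabla^2\Phi_r(x)\rangle v\ge\varepsilon$ for all $x$ and $r=0,1$.*

*Then the minimizers $x(\Phi_r,\theta)$ over $X_\theta$ are almost surely unique, and*
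$$\mathbb E\,|x(\Phi_1,\theta)-x(\Phi_0,\theta)|\le v.\tag{4.2}$$

*Proof.* See Supplementary C. □

For quadratic costs with a common Hessian $H$, one may take $v=\langle H\rangle^{-1}\varepsilon$, which is the classical bound for continuous minimizers. For network costs satisfying (4.1), the theorem gives exponential decay of sensitivity. If the gradient changes by at most $\epsilon$ per coordinate, and only at distance $d$ or more from a given integer coordinate, then its optimal value changes with probability at most $\epsilon\rho^d/m$; see (S.6).

Define
$$\mathcal E=\frac{\sigma h^q}{m}\,\frac{\rho^{K+1}}{(1-\rho^K)^q}.\tag{4.3}$$

**Theorem 2.** *Let Assumptions 1–3 hold. For every graph, every set $I$, every coordinate $o$ and every $k\ge J(R)+q-1$, Algorithm 1 satisfies the following.*

*(i) If $\sigma'=0$ and $R$ is the diameter of $\mathcal G$, then $\mathbb E|x_{k,o}-x_o^*(t_k)|\le\mathcal E$.*

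*(ii) If $\|\nabla_xF(0;t)\|_\infty\le D$ for all $t$ and $R=\lceil(q+1)\log(1/h)/\log(1/\rho)\rceil$, then*
$$\mathbb E|x_{k,o}-x_o^*(t_k)|\le(1+o(1))\,\mathcal E\qquad(h\to0).$$
*The $o(1)$ term depends only on $h,m,\ell,\sigma,\sigma',D,q$ and $K$.*

*Proof.* See Supplementary D. □

For an integer coordinate, these estimates also bound the probability that the output is not exactly optimal. One round per sample suffices for order $h^q$, and there is no condition on an initial point.

The next result covers all algorithms in the model of Section 2, including randomized algorithms that know $\mathcal G$, $H$ and $\theta$. The *minimax error* at $o$ is the infimum over algorithms of the supremum, over data satisfying Assumption 2, of $\limsup_k\mathbb E|x_{k,o}-x_o^*(t_k)|$.

**Theorem 3.** *Consider a quadratic problem under Assumptions 1–3 in which $H$ has nonpositive off-diagonal entries. For every $I$, the minimax error at $o$ equals*
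$$\sum_j(H^{-1})_{oj}\,e(d_j).\tag{4.4}$$
*For a fixed network, the lower bound uses only data with $\sup_k\|b(t_k)\|_\infty=O(h^q)$. For every $\gamma<1$, there are a tree and such a matrix $H$, both independent of $h$, for which (4.4) at the root is at least $\gamma\mathcal E$.*

*Proof.* See Supplementary E. □

Thus the leading constant in both parts of Theorem 2 is optimal, and integrality does not change it. In particular, for $q=2$ and $\sigma'=0$, backward Euler prediction of the costs is minimax optimal.

We now turn to the cost of the correction.

**Theorem 4.** *Let all $N$ coordinates be integer. Let $H$ satisfy (4.1) and have at most $S\ge1$ nonzero off-diagonal entries per row. Fix $b$, $o$ and $L\ge1$.*

*For every $\theta$, the interval $Y_L=Y_L(\{1,\dots,N\},o,b)$ contains the $o$th coordinate of every minimizer of $\frac12x^THx-b^Tx$ over $X_\theta$. It is computed in $(3\kappa S)^L\operatorname{poly}(N,\kappa)$ arithmetic operations, comparisons and roundings. For uniform $\theta$, its length satisfies*
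$$\mathbb E|Y_L|\le2\kappa^2\rho^L.\tag{4.5}$$
*Consequently, for fixed $S$ and $\rho$, the entire minimizer is found and certified with probability at least $1-\delta$ in $\operatorname{poly}(N/\delta)$ operations.*

*Proof.* See Supplementary F. □

The same class is NP-hard for worst-case offsets. On a graph of maximum degree three, minimize
$$\frac m2\sum_j\big(x_j-\tfrac12\big)^2+\frac\ell6\sum_{(j,l)\in E}(x_j+x_l-1)^2$$
over $\mathbb Z^N$. Clipping to $\{0,1\}$ increases no term, and on $\{0,1\}^N$ the second sum counts uncut edges. This is the maximum cut problem, which is NP-hard on such graphs [18].

For all-integer quadratic problems in Theorem 2(ii), a node may apply Section 3.3 to (3.2) and output an endpoint of $Y_R$. This adds $O(h^{q+1})$ to the mean error. For bounded degree and fixed $p$, the work and message size per node are then polynomial in $1/h$ and independent of $n$.

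Finally, the motion of the problem can replace the random offset. The next statement concerns the unshifted lattice, and the ramp in it may be arbitrarily small.

**Corollary 1.** *Consider a quadratic problem satisfying Assumptions 1 and 2 with $q\ge2$. Let $\theta=0$ and let $R$ be the diameter. For Lebesgue-almost every $\nu\in\mathbb R^N$, Algorithm 1 applied to the problem with data $b(t)+t\nu$ satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{k=1}^T|x_{k,o}-x_o^*(t_k)|\le\mathcal E$$
*for every $o$, however ties are broken.*

*Proof.* See Supplementary G. □

## 5. Examples

The test problem of [5] has the form (2.3). Each coordinate of $f^i$ contributes $\frac12(x-\cos\omega t)^2$ plus a convex logistic function of $x-\cos\omega t$. Assumption 1 holds with $m=1$ and $\ell=2\deg_{\max}/\beta^2$. Assumption 2 holds for every $q$, and the gradient at zero is bounded.

Restrict all variables to a randomly shifted lattice. By Theorem 2(ii) with $q=4$ and $K=1$, each decision is exactly optimal with probability $1-O(h^4)$. The predicted pair terms are squared differences plus linear terms, and Lemma 1(ii) bounds the range of the variables. Hence (3.2) is a minimum cut problem [19].

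The following examples show why Assumptions 1 and 3 are needed.

**Proposition 2.** *Fix $q$, $K$ and $\sigma$. In each case below, for every $h>0$ there is an all-integer quadratic problem on a tree with minimax error at least $c_0$ at a root coordinate. The degree and the data $b(t_k)$ are bounded independently of $h$.*

*(i) Assumption 1 holds with any prescribed $m$ and $\ell$, but all offsets equal one uniform random variable. Here $c_0=\frac12\min\{1,\ell/(3m)\}$.*

*(ii) Assumption 3 holds and $p=2$, but Assumption 1 is replaced by the condition that the eigenvalues of $H$ lie in a certain fixed compact subinterval of $(0,\infty)$. Here $c_0=1/64$.*

*Proof.* See Supplementary H. □

## 6. Conclusions

Under strict diagonal dominance and a uniform lattice offset, exact mixed-integer minimizers obey the continuous sensitivity bound in expectation. In the worst case over networks, they can therefore be tracked as accurately as continuous minimizers.

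The method forwards local cost functions, so its messages are larger than those of [3, 5]. It remains open whether order $h^q$ can be reached on all bounded-degree graphs with messages of constant size. It is also open whether Theorem 4 extends to nonquadratic costs, and whether its exponent can be made independent of $\rho$ and $S$.

## Supplementary

### A. Proof of Lemma 1

Given $y\in\mathbb R^N$, let $y'$ be obtained by clipping each coordinate to $[-1,1]$, and put $y''=y-y'$. We first show that
$$\Phi(x)+\Phi(x+y)-\Phi(x+y')-\Phi(x+y'')\ge\mu\|y''\|_1.\tag{S.1}$$
The left side equals $y'^THy''$, where $H$ is the average of $\nabla^2\Phi(x+sy'+ty'')$ over $(s,t)\in[0,1]^2$. This matrix also has margin $\mu$. With $s_{jl}=\operatorname{sgn}H_{jl}$,
$$y'^THy''=\sum_j\Big(H_{jj}-\sum_{l\ne j}|H_{jl}|\Big)y'_jy''_j+\sum_{j<l}|H_{jl}|(y'_j+s_{jl}y'_l)(y''_j+s_{jl}y''_l).$$
Both $y'_j$ and $y''_j$ are odd nondecreasing functions of $y_j$, so every term of the second sum is nonnegative. Since $y'_jy''_j=|y''_j|$, inequality (S.1) follows.

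(i) Let $x$ attain $V(s)$ and let $x+y$ attain $V(s'+1)$. Then $y'_o=1$ and $y''_o=s'-s$, and both vectors are integer on $I\setminus\{o\}$. So $x+y'$ is feasible for $V(s+1)$ and $x+y''$ is feasible for $V(s')$. Now (S.1) gives $\Gamma(s')-\Gamma(s)\ge\mu(s'-s)$.

By coercivity $V$ is continuous, so $\Gamma$ has a unique zero $u$. A point $s\in\theta_o+\mathbb Z$ is optimal exactly when $\Gamma(s-1)\le0\le\Gamma(s)$, that is, when $u\le s\le u+1$.

(ii) Let $M=\|x\|_\infty$. We may assume $M>1$ and, by symmetry, $x_j=M$. Since $\Phi(x)\le\Phi(x-\mathbf 1_j)$, there is $s\in[0,1]$ with $\partial_j\Phi(x-s\mathbf 1_j)\le0$. Let $H$ be the mean Hessian between $0$ and $x-s\mathbf 1_j$. Then
$$0\ge\partial_j\Phi(0)+H_{jj}(M-s)-M\sum_{l\ne j}|H_{jl}|\ge-\|\nabla\Phi(0)\|_\infty+\mu(M-1)-\ell.$$
This is the stated bound. □

### B. Proof of Proposition 1

The difference between $\phi$ and its interpolating polynomial vanishes at the samples $k-a-q+1,\dots,k-a$. It has the same $q$th differences as $\phi$. Summing $q$ times gives
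$$\phi_k-\hat\phi_k=\sum_{r=0}^{a-1}\binom{r+q-1}{q-1}\Delta^q\phi_{k-r},$$
and these weights add up to $c(a)$. Every predicted function that involves $x_j$ has age at most $\min\{J(d_j),J(R)\}$. Differentiate in $x$, sum over $\phi$, and apply Assumption 2 for each $r$. □

### C. Proof of Theorem 1

By Lemma 1, two minimizers can differ in a coordinate $j\in I$ only if
$$\theta_j\equiv u_j(\theta_{-j})\pmod 1.\tag{S.2}$$
This event has probability zero. The integer coordinates determine the others by strict convexity, which proves almost sure uniqueness.

Put $\Psi=\Phi_1-\Phi_0$ and $\Phi_\tau=\Phi_0+\tau\Psi$ for $\tau\in[0,1]$. In Steps 1–4 we fix $o\in I$.

**Step 1. Reduction to the threshold.** Let $u(\omega)$ be the threshold of coordinate $o$ for $\Phi_\tau$, where $\omega=(\theta_{-o},\tau)$. For almost every $\theta_o$, the optimal value of $x_o$ is $\theta_o+\lceil u-\theta_o\rceil$. This expression is nondecreasing in $u$, and its mean over $\theta_o$ is $u+\frac12$. Therefore
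$$\int_0^1\big|\lceil u-\theta_o\rceil-\lceil u'-\theta_o\rceil\big|\,d\theta_o=|u-u'|.\tag{S.3}$$
It suffices to prove that $u$ is Lipschitz and that $\int|\partial_\tau u|\,d\omega\le v_o$.

**Step 2. Derivatives of the threshold.** Represent the offsets by real numbers. For $z\in\mathbb Z^{I\setminus\{o\}}$, let $W_z(s,\omega)$ be the minimum of $\Phi_\tau$ over the continuous coordinates when $x_o=s$ and $x_j=z_j+\theta_j$ for $j\in I\setminus\{o\}$. By the implicit function theorem, $W_z$ is $C^1$. Its derivatives in $s$, $\theta_j$ and $\tau$ are $\partial_o\Phi_\tau$, $\partial_j\Phi_\tau$ and $\Psi$, evaluated at the minimizing point.

By coercivity, $V=\min_zW_z$ is locally a minimum of finitely many of these functions, so it is locally Lipschitz. The slope bound of Lemma 1 then makes $u$ Lipschitz on $\mathbb T^{I\setminus\{o\}}\times[0,1]$.

Let $z^-$ and $z^+$ be the first indices, in a fixed enumeration, that attain $V(u)$ and $V(u+1)$. Let $x^-$ and $x^+$ be the corresponding points. Both minimize $\Phi_\tau$ over $X_\theta$ when $\theta_o=u$. Put
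$$y=x^+-x^-,\qquad g=\nabla\Phi_\tau(x^+)-\nabla\Phi_\tau(x^-)=Hy,$$
where $H$ is the mean Hessian on the segment between them.

For $j\notin I$, optimality gives $g_j=0$. Applied to the two minimizers, (S.1) forces $y''=0$. Thus $\|y\|_\infty\le1=y_o$, and so $g_o\ge\mu$.

The gradient of a Lipschitz function vanishes almost everywhere on its zero set [20]. Apply this to $W_{z^+}(u(\omega)+1,\omega)-W_{z^-}(u(\omega),\omega)$ for each of the countably many pairs $(z^-,z^+)$. For almost every $\omega$ we obtain
$$g_o\,\partial_{\theta_j}u=-g_j,\qquad g_o\,\partial_\tau u=-\big(\Psi(x^+)-\Psi(x^-)\big).\tag{S.4}$$

**Step 3. A pointwise inequality.** Since $v\ge0$, the condition $\langle H\rangle v\ge\varepsilon$ is preserved when Hessians are averaged. The segment from $x^-$ to $x^+$ lies in $U$. Hence
$$g_o|\partial_\tau u|\le\varepsilon^T|y|\le v^T\langle H\rangle|y|.$$
The triangle inequality gives the following discrete form of Kato's inequality:
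$$(\langle H\rangle|y|)_j\le|g_j|\ \text{ if }y_j\ne0,\qquad(\langle H\rangle|y|)_j\le-|g_j|\ \text{ if }y_j=0.$$
Let $A_j=\{\omega:y_j\ne0\}$. Dividing by $g_o$ and using (S.4), we get, almost everywhere,
$$|\partial_\tau u|\le v_o+\sum_{j\in I\setminus\{o\}}v_j\,|\partial_{\theta_j}u|\,(2\cdot1_{A_j}-1).\tag{S.5}$$

**Step 4. Each term of the sum has nonpositive integral.** Fix all components of $\omega$ except $\theta_j$. Then $u$ is a Lipschitz function on a circle, and we claim that it is injective on the corresponding slice of $A_j$.

Suppose that two values of $\theta_j$ in this slice give the same value $s$ of $u$. Set $\theta_o=s$. For each of the two values of $\theta_j$, the points $x^-$ and $x^+$ are then minimizers that differ in coordinate $j$. Both values therefore satisfy (S.2) with the same $\theta_{-j}$, so they coincide.

For a Lipschitz function that is injective on a measurable set $A$, the area formula [20] states that $\int_A|u'|$ is the measure of $u(A)$. Also, the total variation of a function on a circle is at least twice its range. Hence
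$$\int_{A_j}|\partial_{\theta_j}u|\,d\theta_j\le\max u-\min u\le\frac12\int_{\mathbb T}|\partial_{\theta_j}u|\,d\theta_j.$$
Integrating (S.5) now gives $\int|\partial_\tau u|\,d\omega\le v_o$. This proves (4.2) for $o\in I$.

**Step 5. Continuous coordinates.** Let $o\notin I$. Introduce an integer coordinate $x_0$ with an independent uniform offset, and add $\frac\eta2(x_0-x_o/2)^2$ to both costs. For small $\eta>0$, the new costs have positive margin. With $\varepsilon_0=0$ and $v_0=v_o/2$, the added term contributes zero to $\langle H\rangle v$.

After minimization over $x_0$, the added term lies in $[0,\eta/8]$. The new minimizers are therefore $\eta/8$-optimal for the old problems. By compactness, they lie in $U\times\mathbb R$ for all offsets and all $\tau$ once $\eta$ is small. So Steps 1–4 bound the mean change in $x_0$ by $v_o/2$.

As $\eta\to0$, the coordinate $x_0$ tends almost surely to the point of $\theta_0+\mathbb Z$ nearest to $x_o(\Phi_r,\theta)/2$. Fatou's lemma and (S.3) give (4.2) for $o$. □

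### D. Proof of Theorem 2

Let $\varepsilon(d)$ be nonnegative, nondecreasing and of polynomial growth. Put
$$v(d)=\frac{1-\rho}{m}\sum_{r\ge0}\rho^r\varepsilon(d+r).\tag{S.6}$$
Then $v$ is nondecreasing and $(m+\ell)v(d)-\ell v(d+1)=\varepsilon(d)$. An entry $H_{jl}$ of a network Hessian vanishes unless $|d_j-d_l|\le1$. Under (4.1), the vector $v_j=v(d_j)$ therefore satisfies
$$(\langle H\rangle v)_j\ge m\,v(d_j)-\ell\big(v(d_j+1)-v(d_j)\big)=\varepsilon(d_j).$$

Take $\varepsilon=e$. This function starts at zero and increases only at $d=aK+1$ with $a\ge1$, where it increases by $\sigma h^q\binom{a+q-2}{q-1}$. Summation by parts gives
$$v(0)=\frac{\sigma h^q}{m}\sum_{a\ge1}\binom{a+q-2}{q-1}\rho^{aK+1}=\mathcal E.\tag{S.7}$$

(i) By Proposition 1, $\hat F$ and $F_k$ have the same Hessian, and their $j$th partial derivatives differ by at most $e(d_j)$. Neither function depends on $\theta$. Apply Theorem 1 with $U=\mathbb R^N$.

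(ii) Put $G(x)=\hat F(x_B,0)+F_k(0,x_{B^c})$. Minimizing $G$ over $X_\theta$ solves (3.2) in the coordinates $B$. Let
$$\eta=\sigma'h^qc(J(R))=O(h^q\log^q(1/h)).$$
The Hessian of $G$ consists of principal submatrices of Hessians of $\hat F$ and $F_k$. For small $h$, all convex combinations of $G$ and $F_k$ thus satisfy (4.1) with constants $m-\eta$ and $\ell+\eta$. By Lemma 1(ii), their minimizers lie in $U=\{\|x\|_\infty<M\}$, where
$$M=1+\frac{D+e(R)+m+\ell}{m-\eta}=O(1).$$

Setting the coordinates on the other side of the cut to zero changes $\partial_jF_k$ by at most $\ell M$ on $U$. It causes no change if $d_j<R$. So Theorem 1 applies with $\varepsilon(d)=e(d)+\ell M1_{\{d\ge R\}}$. With $\tilde\rho=(\ell+\eta)/(m+\ell)$, formulas (S.6) and (S.7) bound the mean error by
$$\frac{\sigma h^q}{m-\eta}\,\frac{\tilde\rho^{K+1}}{(1-\tilde\rho^K)^q}+\frac{\ell M}{m-\eta}\,\tilde\rho^R.$$
The first term is $(1+O(\eta))\mathcal E$. Since $\eta R\to0$, the second is $O(\rho^R)=O(h^{q+1})$. □

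### E. Proof of Theorem 3

Since $H=\langle H\rangle$ and $H^{-1}\ge0$, the upper bound follows as in Theorem 2(i), with $v=H^{-1}(e(d_j))_j$.

For the lower bound, write $x(b)$ for a minimizer of $\frac12x^THx-b^Tx$ over $X_\theta$. Call a finitely supported vector sequence $(\beta_r)_{r\in\mathbb Z}$ a *hidden pulse* if $\|\Delta^q\beta_r\|_\infty\le\sigma h^q$ for all $r$, and $\beta_{r,j}=0$ for $r\le-J(d_j)$.

Consider the data $b(t_k)=\sum_{s\ge1}\pm\beta_{k-k_s}$, with times $k_s$ so far apart that the supports are separated by more than $q$ samples. The output $x_{k_s,o}$ does not depend on the signs with indices $s,s+1,\dots$. By the triangle inequality, the signs can be chosen successively so that
$$\mathbb E|x_{k_s,o}-x_o^*(t_{k_s})|\ge\tfrac12\,\mathbb E|x_o(\beta_0)-x_o(-\beta_0)|\quad\text{for every }s.\tag{S.8}$$
This argument is valid for any positive definite $H$ and any law of $\theta$.

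For uniform $\theta$, the vector $x(b)-H^{-1}b$ minimizes $x^THx$ over a set $X_{\theta'}$ with $\theta'$ uniform. Its law is symmetric about zero, so $\mathbb Ex(b)=H^{-1}b$. The right side of (S.8) is then at least $(H^{-1}\beta_0)_o$.

We construct a hidden pulse with $\beta_{0,j}=e(d_j)$. Put $\beta_{r,j}=\sigma h^qc(r+J(d_j))$ for $-J(d_j)<r\le0$, and put zero before that. The $q$th difference on this range is $\sigma h^q$. Let $P_j$ be the polynomial of degree less than $q$ through the values at $r=-q+1,\dots,0$.

For $r>0$ put $\beta_{r,j}=P_j(r)\chi(r/T)$. Here $\chi$ is smooth, equals one on $(-\infty,1]$ and vanishes on $[2,\infty)$. The $q$th derivative of $P_j(t)\chi(t/T)$ is $O(\sigma h^q/T)$. So this is a hidden pulse for some $T$ independent of $h$, and its size is $O(h^q)$. This proves (4.4).

Finally, take the complete $w$-ary tree of depth $d_*$ with Laplacian $\mathcal L$. Let $p=1$ and $H=m\,\mathrm{Id}+\frac{\ell}{w+1}\mathcal L$. The nonnegative vector $y=H^{-1}(e(d_j))_j$ depends only on the depth. For $d<d_*$ it satisfies
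$$(m+\ell)\,y(d)\ge e(d)+\frac{w\ell}{w+1}\,y(d+1).$$
Therefore
$$y(0)\ge\frac{1-\rho}m\sum_{d<d_*}\Big(\frac{w\rho}{w+1}\Big)^de(d).$$
By (S.6) and (S.7), the right side tends to $\mathcal E$ as $w,d_*\to\infty$. Its ratio to $\mathcal E$ does not depend on $h$. □

### F. Proof of Theorem 4

**Enclosure.** Principal submatrices inherit (4.1). Lemma 1(ii), applied after translation by $H_\Lambda^{-1}b$, shows that $Y_0$ is a valid enclosure.

Let $W(c)$ be the lattice minimum of $\frac12y^TH_{\Lambda'}y-c^Ty$. It is concave and piecewise affine. Along a line parallel to $\mathbf 1_l$, its derivative is almost everywhere $-y_l(c)$, where $y(c)$ is any minimizer. Moreover,
$$V(s)=\tfrac12H_{oo}s^2-b_os+W(b_{\Lambda'}-sH_{\Lambda'o}).$$
Pass from $s$ to $s+1$ by changing one coordinate of the argument of $W$ at a time. This gives
$$\Gamma(s)=H_{oo}\big(s+\tfrac12\big)-b_o+\sum_{l\in\Lambda'}H_{ol}\int_0^1y_l\big(b^l(s,\tau)\big)\,d\tau.$$
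If $Y_{L-1}$ is valid, it follows that $\Gamma^-\le\Gamma\le\Gamma^+$.

An optimal $x_o$ equals $\min Z+\#\{s\in Z:s<x_o\}$. By Lemma 1, for $s\in Z$, the inequality $\Gamma(s)<0$ implies $s<x_o$, which in turn implies $\Gamma(s)\le0$. So (3.4) contains $x_o$.

**Shift invariance.** Let $a\in\mathbb R^\Lambda$ and replace $(b,\theta,s)$ by $(b+H_\Lambda a,\theta+a,s+a_o)$. We claim that $Y_L$ is translated by $a_o$ and that $\Gamma^\pm$ is unchanged. The claim for $Y_0$ is clear.

In (3.3), the vector $b^l$ changes by $H_{\Lambda'}a_{\Lambda'}$. By induction, the $l$th interval moves by $a_l$. The right side of (3.3) thus changes by
$$H_{oo}a_o-(H_\Lambda a)_o+\sum_{l\in\Lambda'}H_{ol}a_l=0.$$
Since $Z$ moves by $a_o$, the claim follows.

Put $g=(H_\Lambda^{-1})_{oo}$ and choose $a=(s/g)H_\Lambda^{-1}\mathbf 1_o$. Then $a_o=s$, and the only entry of $b$ that changes is $b_o$. This entry appears in (3.3) only through the term $-b_o$. Since $\theta+a$ is uniform, the pair $\Gamma^\pm(s)$ has the same law as the pair $\Gamma^\pm(0)+s/g$.

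**Expected length.** The functions $\Gamma^\pm$ do not depend on $\theta_o$. Averaging (3.4) over $\theta_o$ first gives
$$\mathbb E|Y_L|\le\int_{\mathbb R}\mathbb P\big(\Gamma^-(s)\le0\le\Gamma^+(s)\big)\,ds=g\,\mathbb E\big(\Gamma^+(0)-\Gamma^-(0)\big).$$

Let $\alpha_L(\Lambda,o)=\sup_b\mathbb E|Y_L(\Lambda,o,b)|$. Put $P_{jl}=|H_{jl}|/H_{jj}$ for $j\ne l$ and $P_{jj}=0$. The row sums of $P$ are at most $\rho$. The Neumann series gives $gH_{oo}\le\sum_{r\ge0}(P_\Lambda^r)_{oo}$, so
$$\alpha_L(\Lambda,o)\le\sum_{r\ge0}(P_\Lambda^r)_{oo}\sum_{l\in\Lambda'}P_{ol}\,\alpha_{L-1}(\Lambda',l).\tag{S.9}$$

Give each walk the product of its $P$-entries as its weight. We claim that $\alpha_L(\Lambda,o)/(2\kappa)$ is at most the total weight of the walks in $\Lambda$ that start at $o$ and have length at least $L$. This holds for $L=0$, because $\alpha_0=2\kappa$.

Insert the claim for $L-1$ into (S.9). Each resulting term is a closed walk at $o$, followed by one step and then by a walk that avoids $o$. The concatenations have length at least $L$. They are distinct, because the last visit to $o$ determines the decomposition. Hence $\alpha_L\le2\kappa\sum_{r\ge L}\rho^r=2\kappa^2\rho^L$.

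**Operation count.** As $\tau$ varies in (3.3), only the $l$th entry of $b^l$ changes. The functions $\Gamma^\pm$ of the subproblem therefore change by $\tau H_{lo}$. Its window $Y_0$ moves affinely by at most $\ell/m=\kappa-1$, so it meets at most $3\kappa$ lattice points in total.

For $L\ge2$, the integrand is thus a step function with $O(\kappa)$ steps. It is determined by evaluating the subproblem's $\Gamma^\pm$ at these lattice points for $\tau=0$. For $L=1$, the integrand is affine. Each evaluation of (3.3) therefore needs at most $3\kappa S$ evaluations at the next level and at most $S$ linear solves. This gives the stated count.

For $L\ge1$, the length $|Y_L|$ is an integer. Take the least $L\ge1$ with $2\kappa^2\rho^L\le\delta/N$. By a union bound, all $N$ intervals are single points with probability at least $1-\delta$. □

### G. Proof of Corollary 1

Let $Q(y)$ be the set of minimizers of $(x-y)^TH(x-y)$ over $X_0$. Let $\mathcal D=\{\delta:|\delta_j|\le e(d_j)\text{ for all }j\}$, and put
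$$\psi(y,\delta)=\max\{|x_o-x'_o|:x\in Q(y),\ x'\in Q(y+H^{-1}\delta)\}.$$
This function is invariant under translation of $y$ by $X_0$. It is bounded and upper semicontinuous on $\mathbb T^I\times\mathcal D$. Theorem 1 and (S.7) give $\int\psi(y,\delta)\,dy\le\mathcal E$ for every $\delta\in\mathcal D$.

Since $q\ge2$, the predictor is exact on ramps. For large $k$, the error is therefore at most $\psi\big(H^{-1}b(t_k)+khH^{-1}\nu,\delta_k\big)$, where $\delta_k\in\mathcal D$ does not depend on $\nu$.

Choose continuous functions $\psi_r$ decreasing to $\psi$. By Dini's theorem, $\max\{\mathcal E,\int\psi_r\,dy\}$ tends to $\mathcal E$ uniformly on $\mathcal D$. Fejér approximation then gives, for each $\epsilon>0$, a finite sum
$$\sum_{\xi\in\mathbb Z^I}a_\xi(\delta)\exp(2\pi\mathrm i\,\xi\cdot y)\ge\psi(y,\delta)$$
with bounded coefficients and $a_0\le\mathcal E+\epsilon$.

For $\xi\ne0$, the time average of the corresponding term has the form
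$$S_T(\alpha)=\frac1T\sum_{k\le T}z_k\exp(2\pi\mathrm ik\alpha),\qquad\alpha=h\,\xi\cdot(H^{-1}\nu)_I,$$
where the $z_k$ are bounded and independent of $\nu$. Orthogonality gives $\int_0^1|S_T|^2\,d\alpha=O(1/T)$. So $S_T\to0$ almost everywhere along the squares, and hence along all $T$ by boundedness of the $z_k$.

Since $\alpha$ is a nonzero linear function of $\nu$, the exceptional set of $\nu$ is null. Letting $\epsilon\to0$ along a sequence completes the proof. □

### H. Proof of Proposition 2

Let $b$ be supported on the leaves of a complete tree, and let $\chi$ be a smooth bump supported in $(-1,1)$ with $\chi(0)=1$. Then $\beta_r=\chi(r/T)b$ is a hidden pulse if first $T$ and then the depth are large enough. By (S.8), it suffices to show that the root decisions for $b$ and $-b$ differ with probability at least $2c_0$ at every depth.

(i) Take a binary tree, $w=\ell/3$ and $H=m\,\mathrm{Id}+w\mathcal L$. Let $b=w$ on the leaves. Suppose that the common offset $\vartheta\in(0,1)$ satisfies $|\vartheta-\frac12|<w/(2m)$. This event has probability $2c_0$.

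Suppose that a minimizer is negative at $n_1$ internal nodes and $n_2$ leaves. At least $n_1-n_2$ edges join these nodes to positive nodes. Raising all negative coordinates by one changes the cost by at most
$$m\big|\vartheta-\tfrac12\big|(n_1+n_2)-wn_2-\frac w2(n_1-n_2)=\Big(m\big|\vartheta-\tfrac12\big|-\frac w2\Big)(n_1+n_2).$$
Optimality forces $n_1+n_2=0$, so the root is positive. By reflection, it is negative for $-b$.

(ii) Take a $w$-ary tree with parent map $\pi$, where $w$ is fixed below. Node $i$ owns two coordinates $x^i$ and $y^i$. For $\beta=\pm\frac12$, consider
$$\frac12\sum_i(x^i)^2+\frac12(y^{\rm root})^2+\frac12\sum_{i\ne{\rm root}}\big(2y^i-x^i-x^{\pi(i)}\big)^2-\beta\sum_{\rm leaves}x^i.$$
The squared linear forms define a change of variables whose norm and inverse norm are bounded in terms of $w$. This gives the eigenvalue bounds.

Write $x^i=\theta^i+z^i$, choosing the representative $\theta^i$ uniformly in $[0,2)$, and put $s_i=(-1)^{z^i}$. For integer $z$,
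$$\tfrac12\operatorname{dist}(z+\varphi,2\mathbb Z)^2=C(\varphi)-\tfrac14\lambda(\varphi)(-1)^z,\qquad\lambda(\varphi)=1-2\operatorname{dist}(\varphi,2\mathbb Z),$$
where $C(\varphi)$ does not depend on $z$. Minimize first over the $y^i$, and then over the $z^i$ of given parities. The optimal parities maximize
$$\sum_i\lambda_is_i+\sum_{i\ne{\rm root}}\zeta_is_is_{\pi(i)},$$
where all $\lambda_i$ and $\zeta_i$ are independent and uniform on $[-1,1]$. Independence of the $\zeta_i$ comes from the offsets of the $y^i$. Since $\lambda(\varphi+1)=-\lambda(\varphi)$, reversing $\beta$ reverses $\lambda_i$ at the leaves and changes nothing else.

Dynamic programming gives $s_{\rm root}=\operatorname{sgn}u_{\rm root}$ whenever $u_{\rm root}\ne0$, where
$$u_i=\lambda_i+\sum_{i':\,\pi(i')=i}X_{i'},\qquad X_i=\operatorname{sgn}(\zeta_iu_i)\min\{|\zeta_i|,|u_i|\}.$$
Let $(u,u')$ be the values for the two signs of $\beta$ at a node of height $r$. This pair is exchangeable. Put
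$$p_r=\mathbb P\big(uu'<0,\ |u|\ge\tfrac12,\ |u'|\ge\tfrac12\big),$$
so that $p_0=\frac12$.

Suppose that $p_r\ge1/32$. The corresponding variables $X,X'$ are centered, bounded by one and of equal variance. They satisfy $\mathbb E(X-X')^2\ge p_r/2\ge1/64$. Their variance is therefore at least $1/256$, and their correlation is at most $1-1/128$. A centered Gaussian pair with such a correlation has opposite signs with probability at least
$$\frac1\pi\arccos\Big(1-\frac1{128}\Big)\ge\frac1{8\pi}>\frac1{32}.$$

It follows that for a sufficiently large absolute constant $w$, the bound $p_r\ge1/32$ implies $p_{r+1}\ge1/32$. Otherwise, take counterexamples with $w\to\infty$ along which the covariances converge. The Lindeberg central limit theorem makes the parent's pair, divided by $\sqrt w$, converge in law to such a Gaussian pair. This gives $\liminf p_{r+1}\ge1/(8\pi)$, a contradiction.

Hence the root decisions differ with probability at least $1/32=2c_0$ at every depth. □
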